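# Jackknife model averaging on a weight grid: a sharp threshold under finite moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study jackknife model averaging (JMA) of least-squares estimators when the errors are independent, heteroskedastic, and have $p>2$ bounded moments. Let $\xi_n$ be the smallest unnormalized risk, $\bar q_n$ the largest number of models of one dimension, and $1/N_n$ the mesh of the weight grid. Suppose that all leverages are $o(1/N_n)$, and that either the models are nested, or the leverages are balanced and the mean square of the signal is bounded. We show that JMA is asymptotically optimal over the grid if $\bar q_n\phi_p(N_n)=o(\xi_n^{p/2-1})$, where $\phi_p(N)$ equals $N^2$, $N^2(1+\log N)$ or $N^{p/2}$ according as $p<4$, $p=4$ or $p>4$. In the range $\bar q_nN_n^4\xi_n^2=o(n)$ the condition is sharp: if it fails, there are balanced designs on which no rule for choosing weights is uniformly optimal. We also show that the optimality theorem of Hansen and Racine (2012) needs an additional assumption for non-nested models, and we give a modified criterion that is optimal under their original assumptions.

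## 1. Introduction

Model averaging replaces the choice of one regression by the choice of a weight vector. The usual justification for a rule that picks the weights is asymptotic optimality, meaning that its squared error is equivalent to that of the best weights. This raises a basic question. How many models, and how fine a set of weights, can the data support?

Weights chosen by cross-validation go back to Wolpert (1992) and Breiman (1996). Hansen and Racine (2012, hereafter HR) developed their theory under heteroskedasticity, building on Li (1987), Andrews (1991) and Hansen (2007). Their main result, Theorem 2, places no bound on the total number of models. It uses a fixed grid of mesh $1/N$, requires $4(N+1)$ error moments, and allows $o(\xi_n^{1/N})$ models of each dimension. Even weights in tenths require 44 moments.

Later work has concentrated on continuous weights. Zhang et al. (2013) treat the jackknife under conditions that limit the number $M_n$ of models. For Mallows weights with homoskedastic errors and four moments, Wan et al. (2010) and Zhang (2021) prove optimality, the latter when $M_n^2=o(\xi_n)$, and Peng (2025) gives finite-sample versions. With sub-Gaussian errors, Peng et al. (2025) treat nested models, and Peng (2026), following Bellec (2018), finds the minimax rates of convex aggregation. Cui and Yang (2026) build non-nested candidates by sample splitting. To our knowledge, the exact trade-off between error moments, grid size and number of models has not been determined.

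In this paper we determine it for regular designs. These have leverages of order $o(1/N_n)$, and either nested models, or balanced leverages and a signal of bounded mean square. For such designs JMA is optimal, for any $p>2$ and a possibly growing $N_n$, whenever

$$\bar q_n\phi_p(N_n)=o(\xi_n^{p/2-1}).$$

On a fixed grid the condition is $\bar q_n=o(\xi_n^{p/2-1})$, whatever the mesh. With the moments assumed by HR, the exponent $1/N$ becomes $2N+1$. A matching lower bound, valid when $\bar q_nN_n^4\xi_n^2=o(n)$, applies to every rule for choosing weights. For nested models with vanishing leverages and diverging oracle risk, a slowly refined grid also attains the oracle risk of the whole simplex, with no limit on $M_n$.

Some restriction on the design is unavoidable, because HR's Theorem 2 is false as stated for non-nested models. We give a counterexample with three models and Gaussian errors. We also show that a small change in the criterion restores optimality under assumptions weaker than theirs.

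All our results require independent errors and least-squares candidates. They complement the sub-Gaussian results above and do not contain them.

Sections 2 and 3 define the estimators and criteria. Section 4 proves optimality under high-level conditions, and Section 5 gives primitive ones. Section 6 contains the negative results and Section 7 concludes. Proofs are collected in the Appendix.

## 2. Averaging estimators

We observe $y=\mu+e\in\mathbb R^n$. The errors $e_i$ are independent with mean zero and variances $\sigma_i^2$, and $\Omega=\operatorname{diag}(\sigma_i^2)$. The regressors are nonrandom, and the models, the mean and the error distributions may all depend on $n$. Random regressors are covered by conditioning, if the assumptions hold almost surely.

Model $m\le M_n$ has projection matrix $P_m$ of rank $k_m\ge1$ and bias $b_m=(I-P_m)\mu$. Let $H_m$ be the diagonal part of $P_m$, with entries $h_{ii}^m$, and put $h_n=\max_{m,i}h^m_{ii}$. For any list $Z_1,\dots,Z_{M_n}$, write $Z(w)=\sum_m w_mZ_m$. We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\iota_j$ for the $j$th unit vector.

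For $w$ in the unit simplex $\mathcal H_n$, the averaging estimator is $P(w)y$. Its loss and risk are

$$L_n(w)=\|\mu-P(w)y\|^2,\qquad R_n(w)=\|b(w)\|^2+\operatorname{tr}\{P(w)^2\Omega\}.$$

These are $n$ times the quantities in HR.

Given a positive integer $N_n$, let $\mathcal G_n$ be the grid of vectors in $\mathcal H_n$ whose entries are multiples of $1/N_n$. We allow the weight set to be any nonempty closed set

$$\mathcal H_n^*\subset\{w\in\mathcal H_n:\ \text{each } w_m \text{ is } 0 \text{ or at least } 1/N_n\}. \tag{1}$$

This includes both $\mathcal G_n$ and continuous weights with a floor. Define

$$\xi_n=\inf_{w\in\mathcal H_n^*}R_n(w),\qquad \bar q_n=\max_{k\geq 1}\#\{m:k_m=k\}.$$

HR take the infimum over all of $\mathcal H_n$, so our $\xi_n$ is at least as large as theirs.

## 3. Jackknife weighting

Put $D_m=(I-H_m)^{-1}$. The leave-one-out fit of model $m$ is $\tilde P_my$, where

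$$\tilde P_m=I-D_m(I-P_m)=D_m(P_m-H_m).$$

This matrix has zero diagonal, and the fit has bias $\tilde b_m=D_mb_m$. Let $\tilde R_n(w)=E\|\mu-\tilde P(w)y\|^2$. The JMA weight vector $\hat w$ is a minimizer over $\mathcal H_n^*$ of

$$CV_n(w)=\|y-\tilde P(w)y\|^2 .$$

JMA corrects each model for leverage and then averages. One can instead average first, and then apply the usual leave-one-out formula for a linear smoother (Craven and Wahba, 1979). This gives the *pooled* criterion

$$CV_n^{\rm pool}(w)=\|\{I-H(w)\}^{-1}\{y-P(w)y\}\|^2 ,$$

whose minimizer over $\mathcal H_n^*$ we denote by $\check w$. The two criteria agree at the vertices of the simplex. The pooled criterion is not quadratic in $w$.

## 4. Asymptotic optimality

A data-dependent $\bar w$ is *asymptotically optimal* if

$$\frac{L_n(\bar w)}{\inf_{\mathcal H_n^*}L_n(w)}\to_p1\qquad\text{and}\qquad \frac{R_n(\bar w)}{\inf_{\mathcal H_n^*}R_n(w)}\to_p1. \tag{OPT}$$

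Define

$$\phi_p(N)=\begin{cases}N^2,&2<p<4,\\ N^2(1+\log N),&p=4,\\ N^{p/2},&p>4,\end{cases}\qquad\qquad \Lambda_n=\sup_{k\ge1}\frac1k\sum_{i=1}^n\max_{m:\,k_m\le k}h_{ii}^m ,$$

where an empty maximum is zero. The number $\Lambda_n$ is large when different models put their leverage on different observations. We use the following conditions, with constants $p>2$, $\underline\sigma>0$ and $B<\infty$ that do not depend on $n$.

$$\sigma_i^2\ge\underline\sigma^2\ \text{ and }\ E|e_i|^p\le B\ \text{ for all } i,\qquad h_n\le 1/2. \tag{C.1}$$

$$\bar q_n\phi_p(N_n)=o(\xi_n^{p/2-1}). \tag{C.2}$$

$$\text{Either }\ \Lambda_nN_n^{p/2}=o(\xi_n^{p/2-1}),\quad\text{or }\ p>4\ \text{ and }\ \bar q_nN_n^{p/2+2}=o(\xi_n^{p/2-2}). \tag{C.3}$$

$$\sup_{w\in\mathcal H_n^*}|\tilde R_n(w)/R_n(w)-1|\to0. \tag{C.4}$$

$$N_nh_n\to0. \tag{C.5}$$

**Theorem 1.** *Let (C.1)–(C.3) hold.*

*(a) Under (C.4), $\hat w$ is asymptotically optimal.*

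*(b) Under (C.5), $\check w$ is asymptotically optimal.*

Condition (C.2) is the essential one, and it forces $\xi_n\to\infty$. Condition (C.3) follows from (C.2) when $\Lambda_n$ is bounded, and its second alternative places no restriction on $\Lambda_n$. Condition (C.4) is HR's high-level condition (A.5). For fixed $N$, (C.5) is their leverage condition (A.9).

In HR's setting, $N$ is fixed, $p=4(N+1)$ and $\xi_n\to\infty$. Then (C.2) and (C.3) both follow from $\bar q_n=o(\xi_n^{2N})$, whereas HR assume $\bar q_n=o(\xi_n^{1/N})$. Thus part (b) holds under weaker assumptions than their Theorem 2, for arbitrary non-nested models.

The argument of HR sums a polynomial tail bound over all grid points, and this is what ties $p$ to $N$. We split the errors into bounded and rare parts. Only the bounded parts meet a union bound over weight vectors, and they have exponential tails. The rare parts are controlled through the number of models. The truncation level grows with the model dimension, which produces the function $\phi_p$.

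## 5. Linear regression

Consider the following condition on the design.

**(C.6)** Either the models are nested, or $\|\mu\|^2=O(n)$ and $h_{ii}^m\le\Lambda k_m/n$ for all $i$ and $m$, with $\Lambda$ fixed.

The leverage bound is the balance condition of Li (1987) and Andrews (1991). Our main positive result is the following.

**Theorem 2.** *Let (C.1), (C.2), (C.5) and (C.6) hold. Then (C.3) and (C.4) hold, and the JMA weights $\hat w$ are asymptotically optimal.*

Neither $M_n$ nor the ratio of the risk of an individual model to $\xi_n$ is restricted. For distinct nested models and a fixed grid, the theorem needs only (C.1) for some $p>2$, $h_n\to0$ and $\xi_n\to\infty$.

Because $N_n$ may diverge, we can also compare JMA with the best continuous weights. Let $w^\circ$ minimize $R_n$ over $\mathcal H_n$, and put $\xi_n^\circ=R_n(w^\circ)$ and $\rho_n=\sum_mw_m^\circ R_n(\iota_m)/\xi_n^\circ$.

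**Corollary 1.** *Let the assumptions of Theorem 2 hold with $\mathcal H_n^*=\mathcal G_n$. If the models are nested and $N_n\to\infty$, or if $\rho_n=o(N_n)$, then $R_n(\hat w)/\xi_n^\circ\to_p1$ and $L_n(\hat w)/\xi_n^\circ\to_p1$.*

For distinct nested models satisfying (C.1), a suitable $N_n$ exists as soon as $h_n\to0$ and $\xi_n^\circ\to\infty$. Any sufficiently slow divergence will do. The discretization bounds behind the corollary are of a known type. See Peng et al. (2025) and Xu and Zhang (2025) for nested models, and Bellec (2018) for Maurey's sampling argument.

The proof also covers JMA computed over the unrestricted simplex, when the number of models is moderate.

**Proposition 1.** *Let $\mathcal H_n^*=\mathcal H_n$ and $N_n=M_n$, and drop (1). Both parts of Theorem 1, and the optimality assertion of Theorem 2, remain true if (C.2) and (C.3) are replaced by $M_n=o(\xi_n^{1-2/p})$.*

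At $p=4$ this is the rate of Zhang (2021). It allows more models when $p>4$, and it applies when $2<p<4$. We do not claim that this rate is sharp.

## 6. Limits to optimality

### 6.1. The threshold is sharp

**Theorem 3.** *Fix $p>2$. Let $q_n$ and $N_n$ be positive integers and let $x_n\to\infty$. Suppose that*

$$q_nN_n^4x_n^2=o(n)\qquad\text{and}\qquad \liminf_n\ q_n\phi_p(N_n)/x_n^{p/2-1}>0 .$$

*Then for all large $n$ there are candidate models with $\bar q_n=q_n$, an error distribution, and a finite set $\mathcal U_n$ of mean vectors, with the following properties.*

*(a) Uniformly over $\mu\in\mathcal U_n$, conditions (C.1), (C.5) and the second alternative of (C.6) hold, and $x_n\le\inf_{\mathcal H_n}R_n\le\inf_{\mathcal G_n}R_n\le2x_n$.*

*(b) Every measurable rule $\bar w=\bar w(y)\in\mathcal H_n$ satisfies*

$$\max_{\mu\in\mathcal U_n}\Pr\Big\{L_n(\bar w)>1.01\inf_{\mathcal G_n}L_n\Big\}\ge\frac1{32},\qquad \max_{\mu\in\mathcal U_n}\Pr\Big\{R_n(\bar w)>1.01\inf_{\mathcal G_n}R_n\Big\}\ge\frac1{32}.$$

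The rule may use the error distribution and the set $\mathcal U_n$, and it need not stay on the grid. In the stated range, Theorems 2 and 3 therefore show that JMA is optimal for every sequence $(\bar q_n,N_n,\xi_n)$ at which any rule can be optimal over all designs satisfying (C.5) and (C.6). Even the logarithm at $p=4$ is necessary.

Taking $q_n=1$, $N_n=\lceil x_n\rceil$ and $x_n=\log n$ gives a further conclusion. For non-nested models, a bound on $\bar q_n$ together with $\xi_n\to\infty$ cannot deliver optimality over the whole simplex.

The construction uses rare large errors that imitate a sparse signal. This device is familiar from sparse mean estimation with polynomial tails (Comminges et al., 2021).

### 6.2. Small leverage is not sufficient

**Proposition 2.** *There is a sequence of designs with three models, $\mu_i=1$, standard normal errors and $N=2$ that satisfies all assumptions of HR's Theorem 2, and for which both ratios in (OPT) are at least $2-o_p(1)$ for JMA.*

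HR verify (C.4) by expanding $R_n(w)$ and $\tilde R_n(w)$ as double sums over models and comparing them term by term. This is not enough when the terms have opposite signs. Two large biases may cancel in $b(w)$ and fail to cancel in $\tilde b(w)$, since they are multiplied by different matrices $D_m$. Condition (C.6) limits this effect. The pooled criterion avoids it by applying a single correction after averaging.

## 7. Conclusion

For designs satisfying (C.5) and (C.6), one rate condition governs the optimality of JMA on a grid. Any number of moments above two suffices, and within the range of Theorem 3 no other rule improves the rate.

Several questions remain. Is (C.3) necessary when $\Lambda_n$ is unbounded? What is the threshold when $\bar q_nN_n^4\xi_n^2$ is comparable to $n$ or larger? Does the same threshold hold for time series with martingale difference errors?

## Appendix. Mathematical proofs

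We rescale so that $\underline\sigma=1$, and we usually drop the subscript $n$. The constants $c$ and $C$ depend only on $p$ and $B$. We use the following standard facts.

* *Decoupling* (Vershynin, 2018, Theorem 6.1.1). Let $z$ have independent centered coordinates, and let $\bar z$ be an independent copy. If $Q$ has zero diagonal and $F$ is convex, then $EF(z'Qz)\le EF(4z'Q\bar z)$.
* *Moment bounds.* For such $z$, $\|a'z\|_{L^p}\le C\|a\|\max_i\|z_i\|_{L^p}$ (Whittle, 1960). For $1\le\nu\le2$, $E|\sum_i z_i|^\nu\le2\sum_i E|z_i|^\nu$ (von Bahr and Esseen, 1965).
* *Nets.* The unit ball of a $j$-dimensional normed space has an $\epsilon$-net of at most $(1+2/\epsilon)^j$ points. The norm of a linear form is at most twice its maximum modulus on a $1/2$-net. The norm of a bilinear form is at most twice its maximum modulus over pairs from a $1/4$-net.

### Truncated errors

For $\tau\ge3$, let $u_i$ be $e_i1(|e_i|\le\tau)$ minus its mean, and let $v_i=e_i-u_i$. By (C.1),

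$$E|v_i|^\nu\le C\tau^{\nu-p}\qquad(1\le\nu\le p). \tag{2}$$

The quadratic bound in the next lemma is a Hanson–Wright inequality of the kind proved by Bellec (2019) and Jeong et al. (2022). We include a proof because the logarithm in $K^2$ is needed for sharpness.

**Lemma 1.** *Let $K^2=\max\{1,2/(p-2)\}\,\tau^2/\log\tau$. For every vector $a$, matrix $A$ and $t>0$,*

$$\Pr(|a'u|>t)\le2\exp\Big(-\frac{ct^2}{K^2\|a\|^2}\Big),$$

$$\Pr(|u'Au-Eu'Au|>t)\le2\exp\Big(-\frac c{K^2}\min\Big\{\frac{t^2}{\|A\|_F^2},\frac t{\|A\|}\Big\}\Big).$$

**Proof.** Put $z=\max\{3,|e_i|1(|e_i|\le\tau)\}$. Since $t^{-2}\log t$ decreases on $[3,\infty)$, we have $u_i^2/K^2\le(p-2)\log z+C$. Hence

$$E\,u_i^2\exp(u_i^2/K^2)\le C\,Ez^p\le C. \tag{3}$$

Let $\beta_i$ be Bernoulli with mean $K^{-2}$ and let $g_i$ be standard normal, all independent. By Taylor's formula, (3), and $|su_i|\le u_i^2/K^2+K^2s^2/4$,

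$$E\exp(su_i)\le1+Cs^2\exp(K^2s^2/4)\le1+K^{-2}\{\exp(C_1^2K^2s^2/2)-1\}$$

for a suitable $C_1$ and all real $s$. Thus

$$E\exp(su_i)\le E\exp(sC_1K\beta_ig_i)\le E\exp(sC_1Kg_i). \tag{4}$$

This gives the linear bound.

Let $Q$ be the off-diagonal part of $A$, so that $\|Q\|\le2\|A\|$. Let $\rho_i\le\|Q\|^2$ be the squared norm of its $i$th row. Suppose $|\lambda|\le c/(K^2\|A\|)$ and put $\theta=4C_1^2K^2\lambda$. Decouple, and apply (4) to each copy of $u$. With $\bar g$ an independent copy of $g$, this gives

$$E\exp(\lambda u'Qu)\le E\exp\{\theta g'\operatorname{diag}(\beta)Q\bar g\}\le E\exp\Big(\theta^2\sum_i\beta_i\rho_i\Big)\le\exp(2K^{-2}\theta^2\|Q\|_F^2).$$

In the middle step, the expectation given $\beta$ is $\prod_j(1-\theta^2s_j^2)^{-1/2}$, where the $s_j$ are the singular values of $\operatorname{diag}(\beta)Q$.

For the diagonal part, (3) yields

$$\log E\exp\{\lambda A_{ii}(u_i^2-Eu_i^2)\}\le\lambda^2A_{ii}^2\,Eu_i^4\exp\{u_i^2/(2K^2)\}\le CK^2\lambda^2A_{ii}^2 .$$

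Combining the two parts by Cauchy–Schwarz gives $E\exp\{\lambda(u'Au-Eu'Au)\}\le\exp(CK^2\lambda^2\|A\|_F^2)$ for $|\lambda|\le c/(K^2\|A\|)$. Chernoff's bound completes the proof. □

### Weights of bounded risk

Assume (C.1)–(C.3). Fix $\delta\in(0,1)$ and $r\ge\xi_n$, and let $W=\{w\in\mathcal H_n^*:R(w)\le r\}$. Define

$$\Lambda(r)=\min\{\Lambda_n,\,2\bar qN^2r\},\qquad \eta(r)=\{\bar q\phi_p(N)+\Lambda(r)N^{p/2}\}\,r^{1-p/2}.$$

By (C.2) and (C.3),

$$\sup_{r\ge\xi_n}\eta(r)\to0,\qquad\sum_{j\ge0}\eta(2^j\xi_n)\to0. \tag{5}$$

We say that an inequality holds *typically* if, for all large $n$, it holds simultaneously for all $w\in W$ outside an event of probability at most $C_\delta\eta(r)$. Here $C_\delta$ and the meaning of "large" may depend on $\delta$, but not on $r$. Note that $r^{-p}\le\eta(r)$.

Let $w\in W$ have support $S$. Then $|S|\le N$. Since $\operatorname{tr}(P_mP_l)\ge0$,

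$$\sum_mw_m^2k_m\le\|P(w)\|_F^2\le R(w)\le r. \tag{6}$$

By (1), $S$ is contained in $\mathcal M=\{m:k_m\le N^2r\}$, and $\sum_m w_mk_m\le Nr$.

Give $m\in\mathcal M$ the *level* $l(m)=\min\{l\ge0:k_m\le2^lNr\}$, which is at most $\lceil\log_2N\rceil$. All sums over levels run over this range. Put $\tau_l^2=\delta2^lr/N$, and let $e=u^l+v^l$ be the truncation at $\tau_l$. As $2^{l(m)}\le1+2k_m/(Nr)$,

$$\sum_mw_m2^{l(m)}\le3,\qquad\text{and hence}\qquad\sum_{m\in S}\tau_{l(m)}^2\le3\delta r. \tag{7}$$

At most $\bar q2^lNr$ models have level $l$. Therefore

$$\sum_{m\in\mathcal M}\tau_{l(m)}^{2-p}\le C_\delta\,\bar q\,r^{2-p/2}N^{p/2}\sum_{l\le\lceil\log_2N\rceil}2^{l(2-p/2)}\le C_\delta\,\eta(r)\,r. \tag{8}$$

The geometric sum is the source of the three cases in $\phi_p$.

For large $n$ we have $\eta(r)\le1$. Since $\phi_p(N)\ge\max\{N^2,N^{p/2}\}$, it follows for large $n$ that

$$|\mathcal M|\le r^{p/2},\qquad\tau_0^2\ge\delta r^{2/p}\ge r^{1/p},\qquad K_l^2\le C\tau_l^2/\log r, \tag{9}$$

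where $K_l$ is the constant of Lemma 1 at $\tau_l$.

**Lemma 2.** *Let $a_m$ be nonrandom vectors with $\|a(w)\|^2\le2r$ on $W$. Typically, $|a(w)'e|\le C\delta^{1/2}r$.*

**Proof.** Let $V_l$ be the span of the $a_m$ with $m\in\mathcal M$ and $l(m)\le l$, and put $V_{-1}=\{0\}$. Let $\Delta_l$ project onto the orthogonal complement of $V_{l-1}$ in $V_l$. These projections are mutually orthogonal, and the rank of $\Delta_l$ is at most the number of models of level $l$. For $w\in W$,

$$a(w)'e=\sum_l\{\Delta_la(w)\}'v^l+\sum_l\{\Delta_la(w)\}'u^l .$$

By (2) and (8), $E\sum_l\|\Delta_lv^l\|^2\le C_\delta\eta(r)r$. By Markov's inequality and Cauchy–Schwarz, the first sum is typically at most $(2\delta)^{1/2}r$ in modulus.

For $T\subset\mathcal M$ with $|T|=j\ge1$, let $\Pi_{l,T}$ project onto the span of $\{\Delta_la_m:m\in T\}$. Lemma 1, (9) and a $1/2$-net give

$$\Pr\big(\|\Pi_{l,T}u^l\|>C\tau_l\sqrt j\big)\le r^{-3pj}$$

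for $C$ large enough. There are at most $r^{pj/2}$ such sets and at most $r$ levels. So, outside an event of probability $r^{-p}$, we have $\|\Pi_{l,T}u^l\|\le C\tau_l|T|^{1/2}$ for all $l$ and $T$.

Now $\Delta_la_m=0$ when $l(m)<l$. Thus $\Delta_la(w)$ lies in the range of $\Pi_{l,S_l}$, where $S_l=\{m\in S:l(m)\ge l\}$. The second sum is therefore at most $C\|a(w)\|(\sum_l\tau_l^2|S_l|)^{1/2}$ in modulus. Finally, by (7),

$$\sum_l\tau_l^2|S_l|=\sum_{m\in S}\sum_{l\le l(m)}\tau_l^2\le6\delta r.\qquad\square$$

**Lemma 3.** *Let the nonrandom matrices $Q_m$ have zero diagonal and $\|Q_m\|_F^2\le4k_m$. Let $z$ be $e$ or $v^0$. Typically, $|z'Q(w)z|\le2\delta^{1/2}r$.*

**Proof.** Put $Z_m=z'Q_mz/\sqrt{k_m}$. Decoupling, Whittle's bound applied twice, and Minkowski's inequality give

$$\|z'Q_mz\|_{L^p}\le C\big\|\,\|Q_m\bar z\|\,\big\|_{L^p}\le C\Big(\sum_i\|(Q_m\bar z)_i\|_{L^p}^2\Big)^{1/2}\le C\|Q_m\|_F .$$

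Hence $E|Z_m|^p\le C$. Using $Z^2\le\tau^2+|Z|^p\tau^{2-p}$ and (7),

$$\sum_{m\in S}Z_m^2\le3\delta r+\sum_{m\in\mathcal M}|Z_m|^p\tau_{l(m)}^{2-p}.$$

By (8) and Markov's inequality, the last sum is typically at most $\delta r$. By (6), $|z'Q(w)z|^2\le r\sum_{m\in S}Z_m^2$. □

**Lemma 4.** *Let $(a_m,A_m)$ be $(b_m,P_m)$ or $(0,H_m)$, or, if (C.4) holds, $(\tilde b_m,\tilde P_m)$. Typically,*

$$\big|\,\|a(w)-A(w)e\|^2-E\|a(w)-A(w)e\|^2\big|\le C\delta^{1/4}r .$$

**Proof.** Write $u=u^0$ and $v=v^0$. In each of the three cases, for large $n$, $w\in W$ and any vector $z$,

$$\|A_m\|\le2,\qquad\|A_mz\|^2\le8z'(P_m+H_m)z,\qquad\|a(w)\|^2+\|A(w)\|_F^2\le2r. \tag{10}$$

For $\tilde P_m$ this uses $\|D_m\|\le2$, $\|P_m-H_m\|\le1$ and (C.4).

*Step 1: the bounded part.* Fix $S\subset\mathcal M$ with $|S|\le N$. On $\mathbb R^S$ consider the norm

$$|x|_S=\max\Big\{\sum_m|x_m|,\ \Big(\frac{\|a(x)\|^2+\|A(x)\|_F^2}{2r}\Big)^{1/2}\Big\}.$$

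Every $w\in W$ supported in $S$ lies in its unit ball. Let $\Gamma(x,\bar x)$ be $\{a(x)-A(x)u\}'\{a(\bar x)-A(\bar x)u\}$ minus its mean. This is bilinear in $(x,\bar x)$.

For $x$ and $\bar x$ in the unit ball, $\Gamma(x,\bar x)$ is the sum of two linear forms in $u$ and one centered quadratic form. The coefficient vectors have squared norm at most $8r$. The matrix has squared Frobenius norm at most $8r$ and operator norm at most $4$. By (9), $K_0^2\le C\delta r/(N\log r)$. So Lemma 1 gives, for $C_2\ge1$,

$$\Pr\{|\Gamma(x,\bar x)|>3C_2\delta^{1/2}r\}\le6r^{-cC_2N}.$$

There are at most $(1+r^{p/2})^N$ sets $S$, and at most $81^N$ pairs in a $1/4$-net for each. Choosing $C_2$ large shows that typically $|\Gamma(w,w)|\le C\delta^{1/2}r$.

By (2) and (9), $\max_i|Eu_i^2-\sigma_i^2|\le\delta$ for large $n$. Hence, typically,

$$\big|\,\|a(w)-A(w)u\|^2-E\|a(w)-A(w)e\|^2\big|\le C\delta^{1/2}r. \tag{11}$$

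*Step 2: the rare part.* By convexity and (10),

$$\|A(w)v\|^2\le8v'\{P(w)-H(w)\}v+16v'H(w)v .$$

Lemma 3 bounds the first term. For the second, put

$$\bar h_{il}=\max\{h_{ii}^m:k_m\le2^lNr\},\qquad Y_l=\sum_i\bar h_{il}v_i^2 .$$

By (7), $v'H(w)v\le3\max_l2^{-l}Y_l$.

The models with $k_m\le k$ have total trace at most $\bar qk^2$, and $2^lNr\le2N^2r$. With the definition of $\Lambda_n$, this gives $\sum_i\bar h_{il}\le\Lambda(r)2^lNr$. Also $\Lambda(r)N\tau_0^{2-p}\le C_\delta\eta(r)$. So (2) and (5) imply $2^{-l}EY_l\le\delta r$ for large $n$.

Let $\nu=\min\{2,p/2\}>1$. By the von Bahr–Esseen inequality, (2), and $\bar h_{il}\le1$,

$$\sum_l\Pr\{|Y_l-EY_l|>2^l\delta r\}\le C\sum_l\frac{\Lambda(r)2^lNr\,\tau_0^{2\nu-p}}{(2^l\delta r)^\nu}\le C_\delta\Lambda(r)N\tau_0^{2-p}\Big(\frac{\tau_0^2}{r}\Big)^{\nu-1}\le C_\delta\eta(r).$$

Thus, typically,

$$\|A(w)v\|^2\le C\delta^{1/2}r. \tag{12}$$

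By (10) and (11), typically $\|a(w)-A(w)u\|^2\le Cr$. Expanding $\|a(w)-A(w)u-A(w)v\|^2$ and using (11) and (12) proves the lemma. □

### Proof of Theorem 1

Call $T(w)$ *negligible* if $\sup_{\mathcal H_n^*}|T(w)|/R(w)\to_p0$. Every $w\in\mathcal H_n^*$ satisfies $r/2<R(w)\le r$ for some $r=2^j\xi_n$ with $j\ge0$. Apply Lemmas 2–4 at these values of $r$, sum the exceptional probabilities using (5), and then let $\delta\downarrow0$. This shows that the following are negligible:

$$L(w)-R(w),\qquad b(w)'e,\qquad e'\{P(w)-H(w)\}e,\qquad \|H(w)e\|^2-E\|H(w)e\|^2 .$$

Under (C.4), so are

$$\|\tilde b(w)-\tilde P(w)e\|^2-\tilde R(w),\qquad\tilde b(w)'e,\qquad e'\tilde P(w)e .$$

Since $L-R$ is negligible, a minimizer of a criterion $\Psi$ satisfies (OPT) whenever $\Psi(w)-e'e-R(w)$ is negligible. We check this for each criterion.

(a) We have

$$CV(w)=e'e+\|\tilde b(w)-\tilde P(w)e\|^2+2\tilde b(w)'e-2e'\tilde P(w)e .$$

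The second list and (C.4) give the claim.

(b) The residual is $e+d$, where $d=b(w)-P(w)e$ and $\|d\|^2=L(w)$. Since $(1-t)^{-2}=1+2t+O(t^2)$ on $[0,1/2]$,

$$CV^{\rm pool}(w)=e'e+L(w)+2b(w)'e-2e'\{P(w)-H(w)\}e+T(w),$$

where

$$|T(w)|\le C\big\{\|H(w)e\|^2+\|H(w)e\|L(w)^{1/2}+h_nL(w)\big\}.$$

Now $\|H_m\|_F^2\le h_nk_m$, and $w$ has at most $N$ nonzero entries. By (6),

$$E\|H(w)e\|^2\le CNh_n\sum_m w_m^2k_m\le CNh_nR(w).$$

So $\|H(w)e\|^2$ is negligible under (C.5), and so is $T(w)$. □

### Proof of Theorem 2

For nested models, the largest model with $k_m\le k$ maximizes $h_{ii}^m$ for every $i$, so $\Lambda_n\le1$. Under the balance condition, $\Lambda_n\le\Lambda$. In both cases (C.2) implies (C.3).

For (C.4), put $G_m=D_m-I$. Then $\tilde b_m-b_m=G_mb_m$ and $\tilde P_m-P_m=-G_m(I-P_m)$. By the triangle inequality,

$$\big|\tilde R(w)^{1/2}-R(w)^{1/2}\big|^2\le\Big\|\sum_mw_mG_mb_m\Big\|^2+C\|\tilde P(w)-P(w)\|_F^2 . \tag{13}$$

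We have

$$\|\tilde P_m-P_m\|_F^2=\sum_i\frac{(h^m_{ii})^2}{1-h_{ii}^m}\le2h_nk_m .$$

By (6), the last term of (13) is therefore at most $CNh_nR(w)$.

If the models are nested, then $b_m'b_l\ge0$ for all $m$ and $l$. Since $\|G_m\|\le2h_n$, the first term on the right of (13) is at most

$$4h_n^2N\sum_mw_m^2\|b_m\|^2\le4h_n^2N\|b(w)\|^2\le4h_n^2NR(w).$$

In the balanced case, $\|G_m\|^2\le4h_n\Lambda k_m/n$. Moreover,

$$\sum_mw_mk_m=\operatorname{tr}P(w)\le\{nR(w)\}^{1/2},\qquad\sum_mw_m\|b_m\|^2=\mu'b(w)\le\|\mu\|R(w)^{1/2}.$$

By Cauchy–Schwarz, the first term on the right of (13) is at most

$$\Big(\sum_m w_m\|G_m\|^2\Big)\Big(\sum_m w_m\|b_m\|^2\Big)\le4h_n\Lambda n^{-1/2}\|\mu\|\,R(w).$$

In both cases (13) is $o(R(w))$ uniformly in $w$. This proves (C.4), and Theorem 1(a) applies. □

### Proof of Corollary 1

By Theorem 2 and the negligibility of $L-R$, it suffices to show that $\xi_n/\xi_n^\circ\to1$.

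Draw $N$ models independently with probabilities $w^\circ$, and let $w\in\mathcal G_n$ record their frequencies. Then $ER(w)=(1-1/N)\xi_n^\circ+\rho_n\xi_n^\circ/N$. This settles the case $\rho_n=o(N_n)$.

For nested models in increasing order, put $P_0=0$ and $\gamma_j=\sum_{m\ge j}w_m$. The simplex corresponds to $1=\gamma_1\ge\dots\ge\gamma_M\ge0$, and

$$R(w)=\|b_M\|^2+\sum_j\{\alpha_j(1-\gamma_j)^2+\beta_j\gamma_j^2\},$$

where $\alpha_j=\|(P_j-P_{j-1})\mu\|^2$ and $\beta_j=\operatorname{tr}\{(P_j-P_{j-1})\Omega\}$.

At $w^\circ$, consider a maximal block of indices with a common value $\gamma\in(0,1)$, and let $\alpha$ and $\beta$ be the block sums. This value can be moved slightly in either direction, so $\alpha=(\alpha+\beta)\gamma$. The block therefore contributes $(\alpha+\beta)\gamma(1-\gamma)$ to the risk.

Round every $\gamma_j$ to the nearest multiple of $1/N$, which preserves the order. The contribution of the block increases by $(\alpha+\beta)\epsilon^2$, where $|\epsilon|\le\min\{\gamma,1-\gamma,1/(2N)\}$. Thus $\epsilon^2\le\gamma(1-\gamma)/N$, and $\xi_n\le(1+1/N)\xi_n^\circ$. □

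### Proof of Proposition 1

Let $\mathcal M$ contain all $M=N$ models, give each of them level $0$, and put $\eta(r)=M^{p/2}r^{1-p/2}$. Then (5)–(7), (9) and the bound between the extreme sides of (8) remain true. Lemmas 2 and 3 and Step 1 of Lemma 4 use only these facts and $|S|\le N$.

Replace Step 2 by the bound

$$\|A(w)v\|^2\le r\sum_m\|A_mv\|^2/k_m ,$$

which follows from (6) and Cauchy–Schwarz. The sum has mean at most $CM\tau_0^{2-p}\le C_\delta\eta(r)$, so (12) holds typically. The proof of Theorem 1 and the verification of (C.4) in Theorem 2 use the weight set only through these lemmas, (6) and $|S|\le N$. □

### Proof of Theorem 3

Let $\kappa=2^{-12}$. In this proof, constants may also depend on the limit inferior in the statement.

*Step 1: dimensions.* We choose $s\le N$ groups and shares $\pi_1,\dots,\pi_s$ summing to one. Put $\bar k_j=\kappa N^2\pi_jx$. We also choose disjoint intervals $T_j\subset(\bar k_j/2,\bar k_j]$ and a number $\psi$, according to three cases.

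* If $p<4$, or if $p=4$ and $N>x$, take $s=1$, $T_1=(\bar k_1/2,\bar k_1]$ and $\psi=N^2$.
* If $p>4$, take $s=N$, $\pi_j=1/N$ and $\psi=N^{p/2}$. Split $(\bar k_1/2,\bar k_1]$ into $N$ intervals of equal length.
* If $p=4$ and $N\le x$, put $\ell=\sum_{j\le N}1/j$. Take $s=N$, $\pi_j=1/(j\ell)$, $T_j=(j\bar k_j/(j+1),\bar k_j]$ and $\psi=N^2\ell$.

In each case $q\psi\ge cx^{p/2-1}$. The length of $T_j$ is at least $\kappa x\psi\pi_j^{p/2}/2$, and it diverges uniformly in $j$.

Group $j$ will contain $q$ models of each integer dimension in $T_j$. Let $J_j$ be its size and put $t_j^2=\pi_jx$. Then $J_j\ge2$ and $t_j^p/J_j\le C$ for large $n$. The dimensions of all these models sum to at most $qN^4x^2=o(n)$.

*Step 2: models and errors.* Let $n_0$ be the largest power of two not exceeding $n/2$. Take the columns of an $n_0\times n_0$ Hadamard matrix, extended by zeros to $\mathbb R^n$, and call two of them $f_0$ and $f_*$. Among the remaining coordinates choose disjoint sets $I_j$ of size $J_j$, and let $I$ be their union. We index the models of group $j$ by $I_j$.

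Model $0$ has the single regressor $f_0$. Model $i\in I_j$ has the regressor

$$f_i=f_0+Nt_j\iota_i ,$$

together with $k_i-1$ auxiliary Hadamard columns. These differ from $f_0$ and $f_*$, and no other model uses them. Thus $\bar q_n=q$.

The regressors within each model are orthogonal, and $N^2t_j^2\le2k_i/\kappa$. Every leverage of model $m$ is therefore at most $Ck_m/n$. In particular, $Nh_n\le CN^3x/n\to0$.

The set $\mathcal U_n$ consists of the vectors

$$\mu_\theta=f_0+(x/n_0)^{1/2}f_*+\sum_{j=1}^st_j\iota_{\theta_j},\qquad\theta\in I_1\times\dots\times I_s ,$$

which have squared norm $n_0+2x=O(n)$.

Let the $\zeta_i$ be standard normal, and for $i\in I_j$ let $\beta_i$ be Bernoulli with mean $1/J_j$, all independent. Put $e_i=\zeta_i+t_j(\beta_i-1/J_j)$ for $i\in I_j$, and $e_i=\zeta_i$ otherwise. Since $t_j^p/J_j\le C$, (C.1) holds.

*Step 3: the oracle.* We have $P_m\mu_\theta=c_mf_m$ with $|c_m-1|\le N^2x/n_0$, and $\|f_m\|^2\le2n_0$. Hence

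$$\sup_{w\in\mathcal H_n}\|P(w)\mu_\theta-f(w)\|=o(1). \tag{14}$$

The vector $f_*$ is orthogonal to every regressor and vanishes on $I$. So for every $w\in\mathcal H_n$,

$$L(w)\ge x+\|\{\mu_\theta-P(w)y\}_I\|^2,\qquad R(w)\ge x+\|\{\mu_\theta-P(w)\mu_\theta\}_I\|^2, \tag{15}$$

where the subscript denotes restriction to $I$.

Let $w_\theta\in\mathcal G_n$ put weight $1/N$ on each model $\theta_j$ and the remaining weight on model $0$. Then $\mu_\theta-f(w_\theta)=(x/n_0)^{1/2}f_*$. The auxiliary columns contribute variance at most $\sum_j\bar k_j/N^2=\kappa x$. The regressors $f_m$, which are orthogonal to them, contribute at most $C$. By (14),

$$R(w_\theta)\le(1+\kappa)x+C. \tag{16}$$

This completes part (a). Since $L(w_\theta)\ge x$, Markov's inequality also gives

$$\Pr\{L(w_\theta)>65x/64\}\le1/64+o(1). \tag{17}$$

*Step 4: the signal cannot be located.* Draw $\theta$ uniformly, and reveal $\zeta$ along with $y$. The information about $\theta$ then consists of the variables $Y_i=1(i=\theta_j)+\beta_i$ for $i\in I_j$.

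With probability $(1-1/J_j)^{J_j}\ge1/4$, exactly two of the $Y_i$ in group $j$ equal one and the others vanish. Given such data, $\theta_j$ is equally likely to be either of the two indices. The two corresponding signals are $\sqrt2\,t_j$ apart. So any estimator $g$ of $\mu_\theta$ has squared error at least $t_j^2/2$ on $I_j$ with probability at least $1/8$.

Let $U\in[0,1]$ be the sum of the $\pi_j$ over the groups where this happens. Then $EU\ge1/8$, so $\Pr(U\ge1/16)\ge1/16$. Consequently,

$$\Pr\{\|(\mu_\theta-g)_I\|^2\ge x/32\}\ge1/16. \tag{18}$$

Take $g=P(\bar w)y$. By (15), (17) and (18), $L(\bar w)/L(w_\theta)\ge66/65$ with probability at least $3/64-o(1)$.

Now take $g=f(\bar w)$. By (14)–(16) and (18), $R(\bar w)/R(w_\theta)\ge(33/32)/(1+\kappa)-o(1)$ with probability at least $1/16$.

Both ratios exceed $1.01$ for large $n$. These probabilities are averages over $\theta$, so part (b) follows. □

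### Proof of Proposition 2

Let $\alpha=n^{-1/4}$ and $d=4\lceil\log n\rceil$. Choose $g_1,g_2,g_3$ with entries $\pm1$ in the first $d$ coordinates and zeros elsewhere, orthogonal to each other and to $\mu=\mathbf 1$. Put

$$z=(\alpha n/d)^{1/2}g_1,\qquad z_*=(2\alpha^2n/d)^{1/2}g_3 .$$

Model 1 has regressors $\mathbf 1+z$ and $g_2$. Model 2 has regressor $\mathbf 1-z$, and model 3 has regressor $\mathbf 1+z_*$. The biases are

$$b_1=\frac{\alpha\mathbf 1-z}{1+\alpha},\qquad b_2=\frac{\alpha\mathbf 1+z}{1+\alpha},\qquad b_3=\frac{2\alpha^2\mathbf 1-z_*}{1+2\alpha^2}.$$

For $i\le d$ we have $h_{ii}^1=1/d+O(\alpha/d)$, while $h_{ii}^2$ and $h_{ii}^3$ are $O(\alpha/d)$. All other leverages are at most $1/n$. The components of $b(w)$ along $\mathbf 1$ and $z_*$ show that $\inf_{\mathcal H_n}R\ge c\sqrt n$. Since $\bar q_n=2$ and the errors are normal, HR's conditions (A.1), (A.2) and (A.7)–(A.9) all hold.

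The models have bounded dimension. So at each of the six grid points,

$$L(w)=\|b(w)\|^2+O_p(1+\|b(w)\|),\qquad CV(w)-e'e=\|\tilde b(w)\|^2+O_p(1+\|\tilde b(w)\|),$$

and $R(w)=\|b(w)\|^2+O(1)$.

At $w=(\frac12,\frac12,0)$ we have $\|b(w)\|^2\sim\sqrt n$. At $w=(0,0,1)$, both $\|b(w)\|^2$ and $\|\tilde b(w)\|^2$ are asymptotic to $2\sqrt n$.

For $i\le d$, the $i$th coordinate of $\tilde b(w)$ is

$$-\frac{z_i}{1+\alpha}\Big\{\frac{w_1}{1-h_{ii}^1}-\frac{w_2}{1-h_{ii}^2}\Big\}+O(\alpha^{1/2}|z_i|).$$

At every grid point other than $(0,0,1)$, the expression in braces has modulus at least $1/(3d)$ for large $n$. Since $\alpha^{1/2}=o(1/d)$, these five points satisfy $\|\tilde b(w)\|^2\ge cn^{3/4}/d^2$, which is of larger order than $\sqrt n$.

Hence $\hat w=(0,0,1)$ with probability tending to one. Its loss and risk are asymptotically twice those of $(\frac12,\frac12,0)$. □

## References

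Andrews, D.W.K., 1991. Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors. Journal of Econometrics 47, 359–377.

Bellec, P.C., 2018. Optimal bounds for aggregation of affine estimators. Annals of Statistics 46, 30–59.

Bellec, P.C., 2019. Concentration of quadratic forms under a Bernstein moment assumption. arXiv:1901.08736.

Breiman, L., 1996. Stacked regressions. Machine Learning 24, 49–64.

Comminges, L., Collier, O., Ndaoud, M., Tsybakov, A.B., 2021. Adaptive robust estimation in sparse vector model. Annals of Statistics 49, 1347–1377.

Craven, P., Wahba, G., 1979. Smoothing noisy data with spline functions. Numerische Mathematik 31, 377–403.

Cui, B., Yang, Y., 2026. Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. arXiv:2611.40981.

Hansen, B.E., 2007. Least squares model averaging. Econometrica 75, 1175–1189.

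Hansen, B.E., Racine, J.S., 2012. Jackknife model averaging. Journal of Econometrics 167, 38–46.

Jeong, H., Li, X., Plan, Y., Yılmaz, Ö., 2022. Sub-Gaussian matrices on sets: optimal tail dependence and applications. Communications on Pure and Applied Mathematics 75. arXiv:2001.10631.

Li, K.-C., 1987. Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. Annals of Statistics 15, 958–975.

Peng, J., 2025. Mallows-type model averaging: non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

Peng, J., 2026. Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Peng, J., Li, Y., Yang, Y., 2025. On optimality of Mallows model averaging. Journal of the American Statistical Association. arXiv:2309.13239.

Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

von Bahr, B., Esseen, C.-G., 1965. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Annals of Mathematical Statistics 36, 299–303.

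Wan, A.T.K., Zhang, X., Zou, G., 2010. Least squares model averaging by Mallows criterion. Journal of Econometrics 156, 277–283.

Whittle, P., 1960. Bounds for the moments of linear and quadratic forms in independent variables. Theory of Probability and Its Applications 5, 302–305.

Wolpert, D., 1992. Stacked generalization. Neural Networks 5, 241–259.

Xu, W., Zhang, X., 2025. From model selection to model averaging: a comparison for nested linear models. Econometric Theory.

Zhang, X., 2021. A new study on asymptotic optimality of least squares model averaging. Econometric Theory 37, 388–407.

Zhang, X., Wan, A.T.K., Zou, G., 2013. Model averaging by jackknife criterion in models with dependent data. Journal of Econometrics 174, 82–94.
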